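\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pO}{\partial\Omega}
\newcommand{\Oe}{\Omega^{e}}
\newcommand{\dn}{\partial_\nu^*}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Uniform boundary observability for spectral approximations\\
of the elasticity system in general domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplier theorem of Lions bounds the energy of a clamped homogeneous
elastic body by the traction on the part of the boundary that faces away from a
point $x_0$. We prove a discrete version of this theorem in every bounded
Lipschitz domain, for any $x_0$ not on the boundary. It holds for a conservative
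polynomial Galerkin semi-discretization in which a massless penalized medium
surrounds the body. The inequality is uniform in the degree $N$. It needs no
filtering and no observation on the rest of the boundary, and its time and
constant tend to those of the continuous theorem as the penalty parameter
$\kappa$ grows. As an application, if $\kappa\to\infty$ and $\kappa/N\to0$, the
discrete controls of minimal norm converge strongly to the continuous one for all
data in $L^2\times H^{-1}$. For smooth strictly star-shaped bodies controlled on
the whole boundary, we also prove uniform observability and convergence for the
usual Nitsche method, with a large multiple of $N^2$ as penalty. For smooth
compatible data and a smooth weight in time, the controls of this second method
converge faster than any power of $1/N$.
\end{abstract}

\noindent\textbf{Keywords:} Observability, Controllability, Elasticity systems,
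Spectral methods, Fictitious domains, Nitsche's method.

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with exterior unit
normal $\nu$. The displacement of a homogeneous elastic body that fills $\Omega$
and is clamped at its boundary solves
\begin{equation}\label{cont}
\begin{cases}
\phi_{tt}-\Delta^*\phi=0 & \text{in }(0,T)\times\Omega,\\
\phi=0 & \text{on }(0,T)\times\pO,\\
(\phi(0),\phi_t(0))=(\phi^0,\phi^1)\in H^1_0(\Omega)\times L^2(\Omega).
\end{cases}
\end{equation}
Function spaces consist of $\R^d$-valued functions. We write
$\Delta^*\phi=\dv(\A\nabla\phi)$ and $\dn\phi=(\A\nabla\phi)\nu$, where $\A$ is a
constant symmetric linear map on $d\times d$ matrices such that, for some $\mu>0$,
\begin{equation}\label{ell}
\A\xi:\xi\ge\mu|\xi|^2\qquad\text{for all }\xi\in\R^{d\times d}.
\end{equation}
For an isotropic body with Lam\'e parameters $\lambda,\mu>0$ we take
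$\A\xi=\mu\xi+(\lambda+\mu)(\tr\xi)I$. Anisotropic bodies are also covered. If the
Hooke tensor $\mathbb H$ satisfies $\mathbb H\xi:\xi\ge\frac\mu2|\xi+\xi^T|^2$, then
$\A\xi=\mathbb H\xi+\mu((\tr\xi)I-\xi^T)$ satisfies \eqref{ell}, and it gives the
same operator and the same traction on a clamped boundary.

Fix $x_0\in\R^d\setminus\pO$ and set
\[
m(x)=x-x_0,\qquad R=\max_{\overline\Omega}|m|,\qquad T_0=\frac{2R}{\sqrt\mu}.
\]
Throughout the paper $\Gamma\subset\pO$ is a measurable set such that
\begin{equation}\label{geom}
m\cdot\nu\le0\quad\text{a.e. on }\pO\setminus\Gamma .
\end{equation}
In smooth domains the multiplier method of Lions \cite{Lions} (see also
\cite{Kom,AK}) shows that the energy $E$ of \eqref{cont} satisfies
\begin{equation}\label{lions}
(T-T_0)\,E\le\frac{R}{2\mu}\int_0^T\!\!\int_\Gamma|\dn\phi|^2\,d\sigma\,dt .
\end{equation}
By duality, any vibration can be stopped in a time $T>T_0$ by prescribing the
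displacement on $\Gamma$.

To compute this control from a discretization of \eqref{cont} one needs a version
of \eqref{lions} that is uniform in the discretization parameter. Standard finite
differences and finite elements do not have this property \cite{Zua}. For the
scalar wave equation it has been recovered without filtering in special
geometries: by mixed finite elements in an interval or a square \cite{CM,CMM}, by
graded meshes in an interval \cite{EMZ}, and by the one-dimensional schemes
recently classified in \cite{Ayd}. In general domains one can filter out the high
frequencies \cite{Erv}, or replace the discrete evolution by a stabilized
space-time problem \cite{BFMO,BoCi}.

For polynomial spectral methods the situation is similar. The normal derivative of
the Legendre--Galerkin solution is not a uniform observation, even in an interval
\cite{BU}. Gagnon and Urquiza \cite{GU} found numerically, in one dimension, that
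Nitsche's method restores uniformity. The closest result to ours, and the starting
point of this work, is due to Boumimez and Castro \cite{BC} (see \cite{BCw} for
scalar waves). They prove a uniform inequality for the Legendre collocation of the
isotropic system in $(-1,1)^d$, with $\Gamma$ formed by $d$ adjacent faces. Their
method is tied to rectangular domains, and their time is more than $2^d$ times the
continuous one. Their inequality also contains an extra term on the whole boundary,
which produces artificial controls on the clamped faces. They leave the convergence
of the controls open.

Here we obtain a discrete form of \eqref{lions} in \emph{every} bounded Lipschitz
domain, with the same set $\Gamma$ and, asymptotically, the same time and constant
(Theorem \ref{th1}). The body may have corners and cavities. The scheme conserves
energy, keeps all its frequencies and is observed only on $\Gamma$. It uses
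tensor-product polynomials in a box that contains $\Omega$, and it imposes the
boundary condition through an exterior medium with no mass and with the potential
$\kappa^2|x-x_0|^{-2}$. As far as we know, no conservative unfiltered scheme was
known to have this property in such generality, apart from expansions in the exact
eigenfunctions. We also treat the usual symmetric Nitsche method \cite{Nit}. In
strictly star-shaped $C^2$ domains, and with a sufficiently large penalty of order
$N^2$, it is uniformly observable from the whole boundary (Theorem \ref{th2}). This
proves a multidimensional version of what was observed in \cite{GU}.

Both proofs use that the multiplier $m\cdot\nabla$ maps polynomial spaces into
themselves. This fact has been used for Galerkin approximations with absorbing
boundary conditions \cite{BIW,SW}. The difficulty in \eqref{cont} is that
$m\cdot\nabla$ does not preserve the Dirichlet condition, and that in a general
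domain no nonzero polynomial satisfies this condition. Volume penalization and
polynomial fictitious domain methods are classical \cite{ABF,PDR}. What is new in
our first scheme is the choice of the exterior medium. It makes the discrete
multiplier identity exact, with the right sign on the unobserved boundary.

As an application we prove that the discrete controls of minimal norm converge
strongly to the continuous one, for all data in $L^2\times H^{-1}$ and suitable
penalties (Theorem \ref{th3}). This holds in Lipschitz domains for the first method
and in smooth strictly star-shaped domains for the second. The second method has
spectral accuracy for smooth compatible data and a smooth time weight (Theorem
\ref{th4}). Our results concern semi-discretizations with exact integration, and
not the collocation scheme of \cite{BC} itself. They assume \eqref{geom}, which is
more restrictive than the geometric control condition.

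Section \ref{s2} describes the two methods and proves the observability
inequalities. Section \ref{s3} is devoted to the controls.

\section{Spectral Galerkin methods}\label{s2}

We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the product and the norm of
$L^2(\Omega)$, and by $\langle\cdot,\cdot\rangle_X$ and $\|\cdot\|_X$ those of
$L^2(X)$ for any other set $X$. Let $\mathbb P_N$, $N\ge1$, be the space of
$\R^d$-valued polynomials of degree at most $N$ in each variable. Both methods have
the following form: find $\phi^N:[0,T]\to V_N$ such that
\begin{equation}\label{disc}
(\phi^N_{tt},v)+a_N(\phi^N,v)=0\qquad\text{for all }v\in V_N .
\end{equation}
Here $V_N$ is a subspace of $\mathbb P_N$ and $a_N$ is symmetric and positive
definite. A polynomial that vanishes in $\Omega$ is zero, so \eqref{disc} is a
system of ordinary differential equations. It conserves the energy
\[
E^N=\tfrac12\|\phi^N_t\|^2+\tfrac12a_N(\phi^N,\phi^N).
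\]
The discrete traction has the form $\B_N\phi^N=B_N\phi^N+B_N'\phi^N_t$, with linear
maps $B_N,B_N':V_N\to L^2(\pO)$. In this section the positive constants $c,C$ depend
only on $\Omega$, $x_0$, $\A$ and the box $D$ below.

\subsection{Lipschitz domains}

Let $D$ be an open box that contains $\overline\Omega$ and $x_0$, and put
$\Oe=D\setminus\overline\Omega$. Let $Q(n)$, $n\in\R^d$, be the acoustic tensor,
defined by $Q(n)z=\A(z\otimes n)n$. It is symmetric and $Q(n)\ge\mu|n|^2I$. In the
isotropic case $Q(\nu)=\mu I+(\lambda+\mu)\nu\otimes\nu$.

\medskip\noindent\textbf{Method I.} Take $V_N=\mathbb P_N$ if $x_0\in\Omega$, and
$V_N=\{v\in\mathbb P_N: v(x_0)=0\}$ otherwise. Given $\kappa\ge1$, let
$q=\kappa^2/|m|^2$ and $a_N=a_\kappa$, where
\begin{equation}\label{akappa}
a_\kappa(u,v)=\int_D\A\nabla u:\nabla v\,dx+\int_{\Oe}q\,u\cdot v\,dx .
\end{equation}
The traction is defined by
\begin{equation}\label{BI}
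B_Nv=-\frac{\kappa}{|m|}\,Q(\nu)^{1/2}v,\qquad B_N'v=-Q(\nu)^{1/2}v .
\end{equation}
Note that the mass in \eqref{disc} is integrated over $\Omega$ only. Our main result
is the following.

\begin{theorem}\label{th1}
Let $\Omega$ be a bounded Lipschitz domain, let $x_0\notin\pO$, and let $\Gamma$
satisfy \eqref{geom}. There is a constant $C$ such that, for all $N\ge1$,
$\kappa\ge1$ and $T>0$, every solution of Method I satisfies
\begin{equation}\label{obs1}
\big(T-T_0-C\kappa^{-1/2}\big)\,E^N\le\frac{R}{2\mu}
\int_0^T\!\!\int_\Gamma|\B_N\phi^N|^2\,d\sigma\,dt .
\end{equation}
\end{theorem}

\begin{remark}
The motivation for \eqref{BI} is that, at distance $s$ outside a flat boundary, the
penalized displacement decays like $\exp(-\kappa s|m|^{-1}Q(\nu)^{-1/2})$, and $B_N$
gives the traction of this layer. Lemma \ref{pen} below justifies this in Lipschitz
domains. The velocity term disappears in the limit at each fixed frequency. A term
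of the same kind occurs for mixed finite elements \cite{CM}.
\end{remark}

We first collect some identities that serve for both methods. Put
\[
Zv=(m\cdot\nabla)v+\frac{d-1}{2}\,v,\qquad W(v)=\A\nabla v:\nabla v,\qquad
E_\Omega=\frac12\|\phi_t\|^2+\frac12\int_\Omega W(\phi)\,dx .
\]
Let $\phi$ be smooth. Since
$\nabla Z\phi=(m\cdot\nabla)\nabla\phi+\frac{d+1}2\nabla\phi$, the divergence
theorem gives, for $O=\Omega$ or $O=D$,
\begin{align}
(\phi_{tt},Z\phi)&=\frac{d}{dt}(\phi_t,Z\phi)+\frac12\|\phi_t\|^2
-\frac12\int_{\pO}m\cdot\nu\,|\phi_t|^2\,d\sigma,\label{R1}\\
\int_O\A\nabla\phi:\nabla Z\phi\,dx&=\frac12\int_OW(\phi)\,dx
+\frac12\int_{\partial O}m\cdot\nu\,W(\phi)\,d\sigma.\label{R2}
\end{align}
As in \cite{Kom}, we also have
\[
\|Z\phi\|^2=\|(m\cdot\nabla)\phi\|^2-\frac{d^2-1}{4}\|\phi\|^2
+\frac{d-1}2\int_{\pO}m\cdot\nu\,|\phi|^2\,d\sigma .
\]
Together with \eqref{ell}, this yields
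\begin{equation}\label{X}
|(\phi_t,Z\phi)|\le\frac{R}{2\sqrt\mu}\|\phi_t\|^2+\frac{\sqrt\mu}{2R}\|Z\phi\|^2
\le\frac{T_0}{2}E_\Omega+C\|\phi\|_{\pO}^2 .
\end{equation}
Finally, let $H=\{v\in H^1(D): v/|m|\in L^2(\Oe)\}$, with the Hilbert norm
$\|v\|_\kappa=a_\kappa(v,v)^{1/2}$. This space contains $V_N$. The Poincar\'e
inequality and the trace inequality $\|v\|^2_{\pO}\le C\|v\|_{\Oe}\|v\|_{H^1(\Oe)}$
give
\begin{equation}\label{trace}
\|v\|_{H^1(D)}+\kappa\|v\|_{\Oe}+\kappa^{1/2}\|v\|_{\pO}\le C\|v\|_\kappa,
\qquad v\in H .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Write $\phi=\phi^N$. The operator $m\cdot\nabla$ does not raise the degree in any
variable, and $(m\cdot\nabla)\phi$ vanishes at $x_0$. Hence $Z\phi\in V_N$, and we
may take $v=Z\phi$ in \eqref{disc}.

The field $q|\phi|^2m$ is Lipschitz on the closure of $\Oe$, because $\phi(x_0)=0$
when $x_0\in\Oe$. Moreover $\dv(qm)=(d-2)q$ away from $x_0$, and the exterior normal
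of $\Oe$ on $\pO$ is $-\nu$. Therefore
\[
\int_{\Oe}q\,\phi\cdot Z\phi\,dx=\frac12\int_{\Oe}q|\phi|^2dx
+\frac12\int_{\partial D}m\cdot\nu\,q|\phi|^2d\sigma
-\frac12\int_{\pO}m\cdot\nu\,q|\phi|^2d\sigma .
\]
Adding \eqref{R1}, and \eqref{R2} with $O=D$, we obtain the exact identity
\begin{equation}\label{key}
\frac{d}{dt}(\phi_t,Z\phi)+E^N
+\frac12\int_{\partial D}m\cdot\nu\,\big(W(\phi)+q|\phi|^2\big)d\sigma
=\frac12\int_{\pO}m\cdot\nu\,\big(|\phi_t|^2+q|\phi|^2\big)d\sigma .
\end{equation}
The integral over $\partial D$ is nonnegative, since $D$ is convex and contains
$x_0$. By \eqref{geom}, the contribution of $\pO\setminus\Gamma$ to the right-hand
side is nonpositive.

Let $t_1=\kappa^{-1/2}$. We may assume $t_1<T$, since otherwise \eqref{obs1} is
trivial for $C\ge1$. We integrate \eqref{key} over $(t_1,T)$ and use \eqref{X},
\eqref{trace} and $E_\Omega\le E^N$. This gives
\begin{equation}\label{step}
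\big(T-t_1-T_0-C\kappa^{-1}\big)E^N\le\frac R2\int_{t_1}^T\!\!\int_\Gamma
\big(|\phi_t|^2+q|\phi|^2\big)\,d\sigma\,dt .
\end{equation}

It remains to bound the two terms on the right by the single observation. Fix a
point of $\Gamma$ and put $k=\kappa/|m|$ and $y=\phi_t+k\phi$. Then
\begin{equation}\label{ode}
\frac{d}{dt}\big(k|\phi|^2\big)+k^2|\phi|^2+|\phi_t|^2=|y|^2 .
\end{equation}
Gronwall's lemma gives
$k|\phi(t_1)|^2\le ke^{-kt_1}|\phi(0)|^2+\int_0^{t_1}|y|^2dt$, and
$ke^{-kt_1}\le1/t_1$. Integrating \eqref{ode} over $(t_1,T)$, we find
\[
\int_{t_1}^T\big(|\phi_t|^2+q|\phi|^2\big)dt
\le k|\phi(t_1)|^2+\int_{t_1}^T|y|^2dt
\le\kappa^{1/2}|\phi(0)|^2+\int_0^T|y|^2dt .
\]
Now $\mu|y|^2\le|\B_N\phi|^2$, and
$\kappa^{1/2}\|\phi(0)\|_{\pO}^2\le C\kappa^{-1/2}E^N$ by \eqref{trace}. We
integrate over $\Gamma$ and substitute in \eqref{step} to get \eqref{obs1}.
\end{proof}

\subsection{Star-shaped domains}

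Assume now that $\Omega$ is of class $C^2$, strictly star-shaped with respect to
$x_0$, and observed on its whole boundary:
\begin{equation}\label{star}
m\cdot\nu\ge c_0>0\quad\text{on }\pO,\qquad\Gamma=\pO .
\end{equation}
In this case no exterior medium is needed.

\medskip\noindent\textbf{Method II.} Take $V_N=\mathbb P_N$ and, for a penalty
$\gamma>0$,
\[
a_N(u,v)=\int_\Omega\A\nabla u:\nabla v\,dx-\langle\dn u,v\rangle_{\pO}
-\langle u,\dn v\rangle_{\pO}+\gamma\langle u,v\rangle_{\pO}.
\]
The traction is the usual flux of Nitsche's method: $B_Nv=\dn v-\gamma v$ and
$B_N'=0$.

\begin{theorem}\label{th2}
Let $\Omega$ be a bounded $C^2$ domain and assume \eqref{star}. There are constants
$\gamma_0,C_0$ such that, for all $N\ge1$, $\gamma\ge\gamma_0N^2$ and $T>0$, the
form $a_N$ is positive definite and every solution of Method II satisfies
\begin{equation}\label{obs2}
\big(T-T_0-C_0N\gamma^{-1/2}\big)\,E^N\le C_0\int_0^T\!\!\int_{\pO}
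|\dn\phi^N-\gamma\phi^N|^2\,d\sigma\,dt .
\end{equation}
\end{theorem}

We need three inverse inequalities. The first two are standard. The third is a
tangential Bernstein inequality, and we prove it with the inscribed parabolas used
by Dai and Prymak \cite{DP}. We write $\nabla_{\rm tan}$ for the tangential gradient
on $\pO$.

\begin{lemma}\label{inv}
If $\Omega$ is a bounded $C^2$ domain and $p\in\mathbb P_N$, then
\[
\|\nabla p\|\le CN^2\|p\|,\qquad\|p\|_{\pO}\le CN\|p\|,\qquad
\|\nabla_{\rm tan}\,p\|_{\pO}\le CN^2\|p\| .
\]
\end{lemma}

\begin{proof}
A polynomial $P$ of degree at most $n$ on $I=(0,1)$ satisfies
$\|P'\|_I\le Cn^2\|P\|_I$ and $|P(0)|\le Cn\|P\|_I$, see \cite{BM}. Near any point
of $\overline\Omega$, and for an open cone of directions transversal to the
boundary, $\Omega$ is covered by parallel segments contained in $\Omega$ whose
lengths are bounded below. Integration over these segments gives the first two
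inequalities.

For the third, write $\Omega$ locally as $\{x_d<b(x')\}$ in orthonormal coordinates.
Fix $j<d$ and $K>\sup|\partial_j^2b|$. For $z$ in a ball of $\R^{d-1}$ and
$|s|\le s_0$ small, put
\[
\Phi(z,s)=\big(z+se_j,\ b(z)+s\,\partial_jb(z)-Ks^2\big).
\]
By Taylor's formula $\Phi(z,s)\in\Omega$ for $s\ne0$. The Jacobian of $\Phi$ is
$-s(2K+\partial_j^2b(z))$. This is also the derivative of the last component with
respect to $s$ when $z+se_j$ is kept fixed. So $\Phi$ is injective on each of the
sets $\{s>0\}$ and $\{s<0\}$, and
\[
\iint|p(\Phi(z,s))|^2\,|s|\,ds\,dz\le C\|p\|^2 .
\]
The function $P(s)=p(\Phi(z,s))$ is a polynomial of degree at most $2dN$, and
$P'(0)$ is the derivative of $p$ at $(z,b(z))$ along the tangent vector
$e_j+\partial_jb(z)e_d$. It is therefore enough to show that
\[
|P'(0)|^2\le CN^4\int_{-s_0}^{s_0}|P(s)|^2|s|\,ds .
\]
By scaling we may take $s_0=1$. Write the odd part of $P$ as $s\,r(s^2)$. Then
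$P'(0)=r(0)$, and the integral is at least $\int_0^1|r(x)|^2x\,dx$. The orthonormal
Jacobi polynomials $J_k$ for the weight $x$ on $(0,1)$ satisfy
$J_k(0)^2=2(k+1)^3$. We expand $r$ in this basis and conclude by the Cauchy--Schwarz
inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
Write $\phi=\phi^N$ and $\varepsilon=N\gamma^{-1/2}\le\gamma_0^{-1/2}$. By Lemma
\ref{inv}, for $v\in\mathbb P_N$,
\[
2|\langle\dn v,v\rangle_{\pO}|\le CN\|\nabla v\|\,\|v\|_{\pO}
\le C\varepsilon\Big(\int_\Omega W(v)\,dx+\gamma\|v\|_{\pO}^2\Big).
\]
Hence, for $\gamma_0$ large,
\begin{equation}\label{coer}
\|v\|_{H^1(\Omega)}^2+\gamma\|v\|^2_{\pO}\le Ca_N(v,v),\qquad
\Big|E_\Omega+\frac\gamma2\|\phi\|_{\pO}^2-E^N\Big|\le C\varepsilon E^N .
\end{equation}
We take $v=Z\phi$ in \eqref{disc}. By \eqref{R1} and \eqref{R2},
\begin{multline}\label{key2}
\frac{d}{dt}(\phi_t,Z\phi)+E_\Omega+\frac12\int_{\pO}m\cdot\nu\,W(\phi)\,d\sigma\\
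=\frac12\int_{\pO}m\cdot\nu\,|\phi_t|^2d\sigma+\langle B_N\phi,Z\phi\rangle_{\pO}
+\langle\phi,\dn Z\phi\rangle_{\pO}.
\end{multline}
The first term on the right has the wrong sign. We show that the last term
compensates for it.

Let $\tau=\A\nabla\phi$. With summation over repeated indices,
\[
(\dn Z\phi)_i=(m\cdot\nu)\,\partial_j\tau_{ij}
+m_k(\nu_j\partial_k-\nu_k\partial_j)\tau_{ij}+\frac{d+1}{2}\tau_{ij}\nu_j .
\]
The derivatives $\nu_j\partial_k-\nu_k\partial_j$ are tangential, so Lemma \ref{inv}
gives
\begin{equation}\label{tan}
\|\dn Z\phi-(m\cdot\nu)\Delta^*\phi\|_{\pO}\le CN^2\|\nabla\phi\| .
\end{equation}
As in \cite{BC}, the residual $r=\phi_{tt}-\Delta^*\phi$ is a polynomial determined
by boundary values. Indeed $r\in\mathbb P_N$, and Green's formula turns \eqref{disc}
into $(r,v)=\langle\phi,B_Nv\rangle_{\pO}$ for all $v\in\mathbb P_N$. Taking $v=r$
and using Lemma \ref{inv}, we get $\|r\|\le C(N^3+\gamma N)\|\phi\|_{\pO}$. Hence
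$\|r\|_{\pO}\le C\gamma N^2\|\phi\|_{\pO}$. We substitute
$\Delta^*\phi=\phi_{tt}-r$ in \eqref{tan} and obtain
\begin{multline*}
\langle\phi,\dn Z\phi\rangle_{\pO}\le
\frac{d}{dt}\int_{\pO}m\cdot\nu\;\phi\cdot\phi_t\,d\sigma
-\int_{\pO}m\cdot\nu\,|\phi_t|^2d\sigma\\
+C\gamma N^2\|\phi\|_{\pO}^2+CN^2\|\phi\|_{\pO}\|\nabla\phi\| .
\end{multline*}
Since $N^2=\varepsilon^2\gamma$, the last line is at most
$C\varepsilon^2(\|\gamma\phi\|_{\pO}^2+E^N)$.

We insert this estimate in \eqref{key2}. The two integrals of $|\phi_t|^2$ have a
nonpositive sum, and we discard them. We add $\frac\gamma2\|\phi\|^2_{\pO}$ to both
sides and use \eqref{star}, \eqref{coer}, the bound $\gamma^{-1}\le\varepsilon^2\le1$
and
\[
\langle B_N\phi,Z\phi\rangle_{\pO}\le\frac{c_0\mu}{4}\|\nabla\phi\|_{\pO}^2
+C\|B_N\phi\|^2_{\pO}+\|\phi\|^2_{\pO}.
\]
With $Y=(\phi_t,Z\phi)-\int_{\pO}m\cdot\nu\;\phi\cdot\phi_t\,d\sigma$, the result is
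\[
Y'+(1-C\varepsilon)E^N+\frac{c_0\mu}{4}\|\nabla\phi\|_{\pO}^2
\le C\|B_N\phi\|_{\pO}^2+C\varepsilon^2\|\gamma\phi\|^2_{\pO}.
\]
Now $\gamma\phi=\dn\phi-B_N\phi$ on $\pO$. So for $\gamma_0$ large the last term is
absorbed, and
\[
Y'+(1-C\varepsilon)E^N\le C\|B_N\phi\|^2_{\pO}.
\]
By Lemma \ref{inv} and \eqref{coer},
$\|\phi\|_{\pO}\|\phi_t\|_{\pO}\le C\varepsilon E^N$. With \eqref{X} this gives
$|Y|\le(T_0/2+C\varepsilon)E^N$. We integrate over $(0,T)$ and divide by
$1-C\varepsilon\ge1/2$ to obtain \eqref{obs2}.
\end{proof}

\section{Application: boundary control}\label{s3}

Given $(u^0,u^1)\in L^2(\Omega)\times H^{-1}(\Omega)$ and $T>T_0$, a control is a
function $f\in L^2((0,T)\times\Gamma)$ such that the solution of
\begin{equation}\label{ctrl}
\begin{cases}
u_{tt}-\Delta^*u=0 & \text{in }(0,T)\times\Omega,\\
u=f\,\mathbf 1_\Gamma & \text{on }(0,T)\times\pO,\\
(u(0),u_t(0))=(u^0,u^1)
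\end{cases}
\end{equation}
satisfies $u(T)=u_t(T)=0$.

Let us make this precise in a Lipschitz domain. Let $L$ be the Dirichlet realization
of $-\Delta^*$ in $L^2(\Omega)$, and put $S=L^{-1}$. For $F\in L^2(\Omega)$ the
traction of $SF$ is defined by Green's formula,
\begin{equation}\label{green}
\int_\Omega\A\nabla SF:\nabla v\,dx=(F,v)+\langle\dn SF,v\rangle_{\pO},
\qquad v\in H^1(\Omega).
\end{equation}
By a theorem of Ne\v cas, valid for symmetric strongly elliptic systems in Lipschitz
domains \cite[Theorem 4.24]{McL}, this traction belongs to $L^2(\pO)$ and
\begin{equation}\label{necas}
\|\dn SF\|_{\pO}\le C\|F\| .
\end{equation}
Let $\mathcal E$ be the span of the solutions $\cos(\omega t+\alpha)e(x)$ of
\eqref{cont}, where $Le=\omega^2e$ and $\alpha\in\R$. We check in Lemma \ref{pen}
that the direct inequality
\begin{equation}\label{direct}
\int_0^T\|\dn\psi\|^2_{\pO}\,dt\le C(1+T)\big(\|\nabla\psi(0)\|^2+\|\psi_t(0)\|^2\big),
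\qquad\psi\in\mathcal E,
\end{equation}
remains true in Lipschitz domains. By density it defines $\dn\psi$ for every solution
$\psi$ of \eqref{cont}, and \eqref{ctrl} is solved by transposition as in
\cite{Lions}. Then $f$ is a control if and only if
\begin{equation}\label{char}
\int_0^T\langle f,\dn\psi\rangle_\Gamma\,dt=\ell(\psi):=u^1(\psi(0))-(u^0,\psi_t(0))
\end{equation}
for all $\psi\in\mathcal E$, or equivalently for all solutions $\psi$ of
\eqref{cont}.

Since $V_N\not\subset H^1_0(\Omega)$, we fix an extension of $u^1$ to a bounded
functional on $H^1(\Omega)$. If $u^1\in L^2(\Omega)$ we take $u^1(v)=(u^1,v)$. The
discrete problem is to find $f^N\in L^2((0,T)\times\Gamma)$ such that the solution
$(u^N,w^N):[0,T]\to V_N\times V_N$ of
\begin{equation}\label{dctrl}
\begin{cases}
(u^N_t,v)=(w^N,v)+\langle f^N,B_N'v\rangle_\Gamma,\\
(w^N_t,v)+a_N(u^N,v)=-\langle f^N,B_Nv\rangle_\Gamma,\\
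(u^N(0),v)=(u^0,v),\quad(w^N(0),v)=u^1(v),
\end{cases}
\qquad\text{for all }v\in V_N,
\end{equation}
vanishes at time $T$. There is one control, and it acts only on $\Gamma$. For Method
II, \eqref{dctrl} is the standard Nitsche discretization of \eqref{ctrl}. If $\psi^N$
solves \eqref{disc}, differentiation of $(w^N,\psi^N)-(u^N,\psi^N_t)$ gives, for any
$f^N$,
\begin{equation}\label{dchar}
\int_0^T\langle f^N,\B_N\psi^N\rangle_\Gamma\,dt
=\ell(\psi^N)-(w^N(T),\psi^N(T))+(u^N(T),\psi^N_t(T)).
\end{equation}

Fix $\delta\ge0$ with $T-2\delta>T_0$. Let $\eta$ be continuous on $[0,T]$, with
$0<\eta\le1$ in $(0,T)$ and $\eta=1$ on $[\delta,T-\delta]$. We measure controls in
the norm
\[
\|f\|_\eta^2=\int_0^T\eta(t)^{-1}\|f(t)\|_\Gamma^2\,dt .
\]
The choice $\eta\equiv1$ is allowed and gives the control of minimal $L^2$ norm.

\begin{theorem}\label{th3}
Consider one of the following two cases.
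\begin{enumerate}
\item[(I)] $\Omega$ is a bounded Lipschitz domain, $x_0\notin\pO$, \eqref{geom}
holds, and we use Method I with $\kappa=\kappa_N\to\infty$ and $\kappa_N/N\to0$.
\item[(II)] $\Omega$ is a bounded $C^\infty$ domain, \eqref{star} holds, and we use
Method II with $\gamma=\gamma_1N^2$, where $\gamma_1\ge\gamma_0$ is fixed and
$C_0\gamma_1^{-1/2}<T-2\delta-T_0$.
\end{enumerate}
Then, for $N$ large and all $(u^0,u^1)\in L^2(\Omega)\times H^{-1}(\Omega)$, problems
\eqref{dctrl} and \eqref{ctrl} have unique controls $f^N$ and $f$ of minimal norm
$\|\cdot\|_\eta$. They satisfy
\[
\|f^N\|_\eta\le C\big(\|u^0\|+\|u^1\|_{H^1(\Omega)'}\big),\qquad
\lim_{N\to\infty}\|f^N-f\|_\eta=0,
\]
with $C$ independent of $N$ and of the data.
\end{theorem}

\begin{theorem}\label{th4}
In case (II), assume that the extension of $\eta$ by zero belongs to $C^\infty(\R)$
and that $u^0,u^1$ belong to the domain of every power of $L$. Then for each $k$ there
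is a constant $C_k$, depending on the data, such that $\|f^N-f\|_\eta\le C_kN^{-k}$.
\end{theorem}

\begin{remark}
The obstacle to convergence pointed out in \cite{BC} is the strong convergence of the
discrete tractions for all convergent sequences of initial data. We do not need this
property, nor a uniform discrete version of \eqref{direct}. It is enough to have
strong convergence along one well chosen sequence for each $\psi\in\mathcal E$, and a
weak form of convergence along sequences of bounded energy (Lemma \ref{mosco}).
\end{remark}

\begin{remark}
We claim no rate for Method I. Its generality has a price: it commits a penalization
error, and its mass matrix is badly conditioned in a Legendre basis of $D$. We do not
know whether the spectral accuracy of Theorem \ref{th4} can be combined with the
geometry of Theorem \ref{th1} in a scheme of this kind.
\end{remark}

The main step in the proof is the consistency of the traction \eqref{BI}. In case
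(I), define $S_NF\in V_N$ by $a_\kappa(S_NF,v)=(F,v)$ for all $v\in V_N$. After
restriction to $\Omega$, $S_N$ is a nonnegative self-adjoint operator on
$L^2(\Omega)$, and \eqref{disc} reads $\phi^N=-S_N\phi^N_{tt}$.

\begin{lemma}\label{pen}
In case (I), $\|S_NF-SF\|_{H^1(\Omega)}\le C\kappa^{-1/2}\|F\|$ for $N$ large. The
operators $B_NS_N:L^2(\Omega)\to L^2(\pO)$ are uniformly bounded and converge strongly
to $\dn S$. Moreover, \eqref{direct} holds in every bounded Lipschitz domain.
\end{lemma}

\begin{proof}
For $g\in L^2(\pO)$ define $z_\kappa(g)\in H$ by
$a_\kappa(z_\kappa(g),v)=\langle g,v\rangle_{\pO}$ for all $v\in H$. By \eqref{trace},
\begin{equation}\label{zbound}
\kappa^{1/2}\|z_\kappa(g)\|_\kappa+\kappa\|z_\kappa(g)\|_{\pO}
+\kappa^{3/2}\|z_\kappa(g)\|_{\Oe}\le C\|g\|_{\pO}.
\end{equation}
Let $u^\kappa\in H$ solve $a_\kappa(u^\kappa,v)=(F,v)$ for all $v\in H$. If we extend
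$SF$ by zero, \eqref{green} shows that
\begin{equation}\label{split}
u^\kappa=SF-z_\kappa(\dn SF).
\end{equation}

\emph{Step 1: the boundary layer.} We claim that, for every $g\in L^2(\pO)$,
\begin{equation}\label{layer}
\kappa\,z_\kappa(g)\to|m|\,Q(\nu)^{-1/2}g\quad\text{in }L^2(\pO)
\quad\text{as }\kappa\to\infty .
\end{equation}
Take a coordinate cylinder $U$, with closure in $D\setminus\{x_0\}$, in which $\Oe$ is
given by $s:=x_d-b(x')>0$ with $b$ Lipschitz. Put $n=\nabla s=(-\nabla b,1)$, so that
$\nu=n/|n|$ and $d\sigma=|n|\,dx'$. By \eqref{zbound}, linearity and density, it is
enough to prove \eqref{layer} for $g=G/|n|$ with $G\in C_c^\infty(U)$.

Given $\varepsilon>0$, choose by mollification a smooth field $\bar n(x')$ with last
component $1$, $|\bar n|\le\|n\|_\infty$ and $\|\bar n-n\|_{L^2(dx')}\le\varepsilon$.
In this step the constants may depend on $G$, and they depend on $\varepsilon$ only
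where this is indicated. Let $\rho(x')=|m(x',b(x'))|$ and $s_+=\max(s,0)$, and define
\[
M=\rho^{-1}Q(\bar n)^{-1/2},\qquad
w=\kappa^{-1}e^{-\kappa s_+M}\rho\,Q(\bar n)^{-1/2}G,\qquad y=\kappa Mw .
\]
The symmetric matrix $M$ is a Lipschitz function of $x'$, with $cI\le M\le CI$ and
$Q(\bar n)M^2=\rho^{-2}I$. The function $w$ is Lipschitz with compact support in $U$,
so $w\in H$. In $\Omega$ we have $|\nabla w|\le C_\varepsilon\kappa^{-1}$. In $\Oe$ we
have $|y|\le Ce^{-c\kappa s}$ and, since $\kappa se^{-c\kappa s}$ is bounded,
\[
|\nabla w+y\otimes n|\le C_\varepsilon\kappa^{-1},\qquad
|\nabla y+\kappa(My)\otimes n|\le C_\varepsilon .
\]
For the same reason, $\kappa Q(\bar n)My=\kappa^2\rho^{-2}w$ differs from $qw$ by at
most $C$ in $\Oe$. On $\{s=0\}$ we have $Q(\bar n)y=G$. Hence the Lipschitz field
$\tau=-\A(y\otimes\bar n)$ satisfies
\begin{align*}
|\A\nabla w-\tau|+\kappa^{-1}|qw-\dv\tau|
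&\le Ce^{-c\kappa s}|n-\bar n|+C_\varepsilon\kappa^{-1}&&\text{in }\Oe\cap U,\\
|\tau n+G|&\le C|n-\bar n|&&\text{on }\pO\cap U .
\end{align*}
For $v\in H$, an integration by parts in $\Oe$ gives
\begin{multline*}
a_\kappa(w-z_\kappa(g),v)=\int_\Omega\A\nabla w:\nabla v\,dx
+\int_{\Oe}(\A\nabla w-\tau):\nabla v\,dx\\
+\int_{\Oe}(qw-\dv\tau)\cdot v\,dx-\int_{\{s=0\}}(\tau n+G)\cdot v\,dx' .
\end{multline*}
The norm of $e^{-c\kappa s}|n-\bar n|$ in $L^2(\Oe\cap U)$ is at most
$C\varepsilon\kappa^{-1/2}$. By \eqref{trace}, the right-hand side is thus bounded by
$(C\varepsilon\kappa^{-1/2}+C_\varepsilon\kappa^{-1})\|v\|_\kappa$. We take
$v=w-z_\kappa(g)$ and use \eqref{trace} again to obtain
\[
\kappa\|w-z_\kappa(g)\|_{\pO}\le C\varepsilon+C_\varepsilon\kappa^{-1/2}.
\]
On $\pO$ we have $\kappa w=|m|Q(\bar n)^{-1/2}G$. Its distance in $L^2(\pO)$ to
$|m|Q(n)^{-1/2}G=|m|Q(\nu)^{-1/2}g$ is at most $C\varepsilon$. Letting
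$\kappa\to\infty$ and then $\varepsilon\to0$, we get \eqref{layer}.

\emph{Step 2: polynomial approximation.} Let $\chi\in C_c^\infty(D)$ be a scalar
function equal to $1$ near $\overline\Omega$, and equal to $0$ near $x_0$ if
$x_0\notin\Omega$. By \eqref{necas}, \eqref{zbound} and \eqref{split},
$\|u^\kappa\|_{\Oe}\le C\kappa^{-3/2}\|F\|$. We test the equation of $u^\kappa$ with
$(1-\chi)^2u^\kappa$. Since $\A$ is symmetric, this gives
\[
\|(1-\chi)u^\kappa\|_\kappa^2
=\int_{\Oe}\A(u^\kappa\otimes\nabla\chi):(u^\kappa\otimes\nabla\chi)\,dx
\le C\kappa^{-3}\|F\|^2 .
\]
Near the support of $\chi$ we have
$-\Delta^*u^\kappa=\mathbf 1_\Omega F-\mathbf 1_{\Oe}\,qu^\kappa$. Hence
$\|\Delta^*(\chi u^\kappa)\|_{\R^d}\le C\kappa^{1/2}\|F\|$, and the Fourier transform
gives $\|\chi u^\kappa\|_{H^2(D)}\le C\kappa^{1/2}\|F\|$.

For each $\zeta\in H^2(D)$ there is $p\in\mathbb P_N$ such that (see \cite{BM})
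\[
\|\zeta-p\|_{H^1(D)}+N\|\zeta-p\|_D\le CN^{-1}\|\zeta\|_{H^2(D)} .
\]
If $x_0\in\Omega$ we apply this to $\zeta=\chi u^\kappa$. Otherwise we apply it to
$\zeta=\chi u^\kappa/|m|^2$ with degree $N-2$, and multiply by $|m|^2$. In both cases,
for $\kappa\le N$, we find $v\in V_N$ with
$\|\chi u^\kappa-v\|_\kappa\le C\kappa^{1/2}N^{-1}\|F\|$. Since $S_NF$ is the
$a_\kappa$-orthogonal projection of $u^\kappa$ onto $V_N$, it follows that
\begin{equation}\label{gal}
\kappa\|u^\kappa-S_NF\|_{\pO}\le C\kappa^{1/2}\|u^\kappa-S_NF\|_\kappa
\le C\Big(\frac1\kappa+\frac\kappa N\Big)\|F\| .
\end{equation}
On $\pO$ we have $u^\kappa=-z_\kappa(\dn SF)$. So the assertions on $S_N$ and $B_NS_N$
follow from \eqref{gal}, together with \eqref{trace}, \eqref{necas} and
\eqref{zbound}--\eqref{layer}.

\emph{Step 3: the direct inequality.} By a partition of unity there is a smooth field
$h$ with $h\cdot\nu\ge1$ a.e.\ on $\pO$, supported away from $x_0$ in the interior of
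$\{\chi=1\}$. By Step 2, $(h\cdot\nabla)u^\kappa\in H$. We test the equation of
$u^\kappa$ with this function and integrate by parts. Since $|\dv(qh)|\le Cq$ and
$\|u^\kappa\|^2_\kappa=(F,u^\kappa)$, we get
\[
\frac12\int_{\pO}q|u^\kappa|^2d\sigma\le-(F,(h\cdot\nabla)u^\kappa)+C(F,u^\kappa).
\]
By \eqref{zbound}--\eqref{layer}, the limit $\kappa\to\infty$ gives
$c\|\dn SF\|^2_{\pO}\le-(F,(h\cdot\nabla)SF)+C(F,SF)$. For $\psi\in\mathcal E$ we take
$F=-\psi_{tt}$, so that $SF=\psi$. Then
\[
c\|\dn\psi\|_{\pO}^2\le\frac{d}{dt}(\psi_t,(h\cdot\nabla)\psi)
+\frac12\int_\Omega(\dv h)|\psi_t|^2dx+C\|\nabla\psi\|^2 .
\]
Integration in time and conservation of energy prove \eqref{direct}.
\end{proof}

For Method II we use a standard error estimate. We write $O(N^{-\infty})$ for a
quantity that is $O(N^{-k})$ for every $k$.

\begin{lemma}\label{smooth}
In case (II), let $u\in C^\infty([0,T]\times\overline\Omega)$ solve \eqref{ctrl} with
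some boundary value $f$, and let $u^N$ solve \eqref{dctrl} with $f^N=f$. Then,
uniformly on $[0,T]$,
\[
\|u^N-u\|_{H^1(\Omega)}+\|u_t^N-u_t\|+\|B_N(u^N-u)\|_{\pO}=O(N^{-\infty}).
\]
\end{lemma}

\begin{proof}
By Green's formula, $(u_{tt},v)+a_N(u,v)=-\langle f,B_Nv\rangle_{\pO}$ for all
$v\in\mathbb P_N$. Extend $u$ smoothly to $[0,T]\times\overline D$ and truncate its
Chebyshev series in $x$. This gives $p^N(t)\in\mathbb P_N$ with
$u-p^N=O(N^{-\infty})$ in $C^2([0,T]\times\overline\Omega)$. By Lemma \ref{inv},
$\zeta=u^N-p^N$ satisfies
\[
|(\zeta_{tt},v)+a_N(\zeta,v)|=|((u-p^N)_{tt},v)+a_N(u-p^N,v)|
\le O(N^{-\infty})\|v\|,\qquad v\in\mathbb P_N .
\]
The initial data of $\zeta$ are the $L^2$ projections of those of $u-p^N$, so their
energy is $O(N^{-\infty})$, again by Lemma \ref{inv}. Taking $v=\zeta_t$, we see that
the energy of $\zeta$ remains $O(N^{-\infty})$ on $[0,T]$. We conclude with
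\eqref{coer} and Lemma \ref{inv}.
\end{proof}

\begin{lemma}\label{mosco}
The following holds in cases (I) and (II).
\begin{enumerate}
\item[(a)] For each $\psi\in\mathcal E$ there are solutions $\psi^N$ of \eqref{disc}
such that $(\psi^N,\psi_t^N)\to(\psi,\psi_t)$ in
$C([0,T];H^1(\Omega)\times L^2(\Omega))$ and $\B_N\psi^N\to\dn\psi$ in
$L^2((0,T)\times\pO)$.
\item[(b)] Let $\phi^N$, $N\to\infty$, be solutions of \eqref{disc} with bounded
energies. Along a subsequence, their initial data converge weakly in
$H^1(\Omega)\times L^2(\Omega)$ to those of a solution $\phi$ of \eqref{cont}, and
\[
\int_0^T\theta\,\langle\B_N\phi^N,v\rangle_\Gamma\,dt\to
\int_0^T\theta\,\langle\dn\phi,v\rangle_\Gamma\,dt
\]
for every scalar $\theta\in C_c^\infty(0,T)$ and every polynomial $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In case (II) the elements of $\mathcal E$ are smooth, and we apply Lemma
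\ref{smooth} with $f=0$. In case (I), let $\psi=\cos(\omega t+\alpha)e$ with
$\omega>0$. Choose a scalar $\beta\in C_c(0,\infty)$ with $\beta(\omega^{-2})=1$, and
put
\[
h_t(s)=\beta(s)s^{-1}\cos(s^{-1/2}t+\alpha),\qquad F^N(t)=h_t(S_N)e,\qquad
\psi^N=S_NF^N .
\]
Then $\psi^N_{tt}=-F^N$, so $\psi^N$ solves \eqref{disc}. Since $S_N\to S$ in operator
norm, the continuity of the functional calculus gives $F^N\to\omega^2\psi$ in
$C^1([0,T];L^2(\Omega))$. By Lemma \ref{pen}, $\psi^N\to\psi$ in
$C^1([0,T];H^1(\Omega))$ and $B_N\psi^N=B_NS_NF^N\to\dn\psi$ in
$L^2((0,T)\times\pO)$. Finally $B_N'\psi_t^N\to0$ in the same space, because $\psi_t$
vanishes on $\pO$.

(b) By \eqref{trace} or \eqref{coer}, $\phi^N$ is bounded in
$C([0,T];H^1(\Omega))\cap C^1([0,T];L^2(\Omega))$, and $\|\phi^N\|_{\pO}\to0$ uniformly
in $t$. Along a subsequence, $\phi^N$ converges to some $\phi$ in
$C([0,T];L^2(\Omega))$ and weakly in $L^2(0,T;H^1(\Omega))$, and the initial data
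converge weakly to some $(\phi^0,\phi^1)\in H_0^1(\Omega)\times L^2(\Omega)$. Apply (a)
to $\psi=\sin(\omega(t-t_1))e$, where $Le=\omega^2e$ and $t_1\in[0,T]$. The quantity
$(\phi_t^N,\psi^N)-(\phi^N,\psi_t^N)$ takes the same value at $t=0$ and at $t=t_1$. In
the limit,
\[
(\phi(t_1),e)=\cos(\omega t_1)(\phi^0,e)+\omega^{-1}\sin(\omega t_1)(\phi^1,e).
\]
So $\phi$ is the solution of \eqref{cont} with data $(\phi^0,\phi^1)$.

Put $F_N=-\int_0^T\theta''\phi^Ndt$ and $F=-\int_0^T\theta''\phi\,dt$, so that
$F_N\to F$ in $L^2(\Omega)$. We have $\int_0^T\theta\phi\,dt=SF$ and
$\int_0^T\theta\,\dn\phi\,dt=\dn SF$. Indeed, this is clear for $\phi\in\mathcal E$,
and it extends by \eqref{necas} and \eqref{direct}. In case (I), Lemma \ref{pen} gives
\[
\int_0^T\theta\,\B_N\phi^Ndt=B_NS_NF_N-\int_0^T\theta'B_N'\phi^Ndt\to\dn SF
\quad\text{in }L^2(\pO).
\]
In case (II), $v\in\mathbb P_N$ for $N$ large, and \eqref{disc} gives
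\[
\int_0^T\theta\langle B_N\phi^N,v\rangle_{\pO}\,dt=-(F_N,v)
+\int_0^T\theta\Big(\int_\Omega\A\nabla\phi^N:\nabla v\,dx
-\langle\phi^N,\dn v\rangle_{\pO}\Big)dt .
\]
By \eqref{green}, the right-hand side tends to $\langle\dn SF,v\rangle_{\pO}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
We apply Theorem \ref{th1} or Theorem \ref{th2} on the interval $(\delta,T-\delta)$.
For $N$ large, every solution of \eqref{disc} satisfies
\begin{equation}\label{wobs}
E^N\le C\int_0^T\eta\,\|\B_N\phi^N\|_\Gamma^2\,dt ,
\end{equation}
with $C$ independent of $N$. Hence there is a unique solution $\hat\phi^N$ of
\eqref{disc} such that $f^N=\eta\,\B_N\hat\phi^N|_\Gamma$ satisfies
\begin{equation}\label{EL}
\int_0^T\langle f^N,\B_N\psi^N\rangle_\Gamma\,dt=\ell(\psi^N)
\quad\text{for all solutions $\psi^N$ of \eqref{disc}.}
\end{equation}
By \eqref{dchar}, $f^N$ is a discrete control, and it is orthogonal in the product of
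$\|\cdot\|_\eta$ to the difference of any two discrete controls. So it is the unique
one of minimal norm. Taking $\psi^N=\hat\phi^N$ gives
$\|f^N\|_\eta^2=\ell(\hat\phi^N)$. By \eqref{trace} or \eqref{coer}, and \eqref{wobs},
\[
\|f^N\|_\eta^2\le C\big(\|u^0\|+\|u^1\|_{H^1(\Omega)'}\big)\|f^N\|_\eta .
\]
This is the uniform bound. By \eqref{wobs}, the energies of $\hat\phi^N$ are bounded
as well.

From any subsequence we can extract another one along which $f^N$ converges weakly to
some $f$ for the norm $\|\cdot\|_\eta$, and Lemma \ref{mosco}(b) holds for
$\hat\phi^N$ with a limit $\hat\phi$. Lemma \ref{mosco}(a) allows us to pass to the
limit in \eqref{EL}. Thus $f$ satisfies \eqref{char}, and it is a control. Polynomials
are dense in $L^2(\Gamma)$, so Lemma \ref{mosco}(b) shows that
$f=\eta\,\dn\hat\phi|_\Gamma$. By \eqref{char}, $f$ is then orthogonal to the
difference of any two controls. So it is the unique control of minimal norm, and it does
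not depend on the subsequence. Finally, \eqref{char} with $\psi=\hat\phi$ gives
\[
\|f^N\|_\eta^2=\ell(\hat\phi^N)\to\ell(\hat\phi)=\|f\|_\eta^2 .
\]
The convergence is therefore strong, and it holds for the whole sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th4}}]
We use the following theorem of Ervedoza and Zuazua \cite{EZ}. Consider a group with an
admissible control operator, exactly controllable in time $T-2\delta$. Let
$\eta\in C^k(\R;[0,1])$ vanish outside $(0,T)$ and equal $1$ on $[\delta,T-\delta]$. If
the initial state is in the domain of the $k$-th power of the generator, then the adjoint
state that gives the control of minimal weighted norm is in the domain of the $k$-th
power of the adjoint generator.

The hypotheses hold for every $k$, by \eqref{direct} and \eqref{lions}. So
$f=\eta\,\dn\hat\phi$, where the data of $\hat\phi$ belong to the domain of every power
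of $L$. By elliptic regularity $\hat\phi$ and $f$ are smooth, and $f$ vanishes to
infinite order at $t=0$. Each time derivative of the controlled solution $u$ solves a
problem of the form \eqref{ctrl}, so $u\in C^\infty([0,T];L^2(\Omega))$. Elliptic
regularity then gives $u\in C^\infty([0,T]\times\overline\Omega)$.

By Lemma \ref{smooth}, the solution of \eqref{dctrl} driven by the exact control $f$ has
a final state of size $O(N^{-\infty})$ in $L^2(\Omega)\times L^2(\Omega)$. We subtract
\eqref{dchar}, written for $f$, from \eqref{EL}, and use \eqref{coer} and \eqref{wobs}.
For every solution $\psi^N$ of \eqref{disc} we obtain
\begin{equation}\label{almost}
\Big|\int_0^T\langle f^N-f,B_N\psi^N\rangle_{\pO}\,dt\Big|
\le O(N^{-\infty})\,\|\eta B_N\psi^N\|_\eta .
\end{equation}
Lemma \ref{smooth}, applied to $\hat\phi$, also gives a solution $\tilde\phi^N$ of
\eqref{disc} with $\|\eta B_N\tilde\phi^N-f\|_\eta=O(N^{-\infty})$. Take
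$\psi^N=\hat\phi^N-\tilde\phi^N$, so that
\[
f^N-f=\eta B_N\psi^N+\big(\eta B_N\tilde\phi^N-f\big).
\]
Then \eqref{almost} yields
$\|\eta B_N\psi^N\|_\eta^2\le O(N^{-\infty})\|\eta B_N\psi^N\|_\eta$. Hence
$\|f^N-f\|_\eta=O(N^{-\infty})$.
\end{proof}

\end{document}
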